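# Hodgkin–Huxley form of low-dimensional reductions of an ion channel master equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The current through a voltage-gated channel is governed by a master equation, but it is usually described by a few gating variables with linear rate equations and a polynomial conductance. We show that a cascade version of this form is general. Suppose that a continuous model with $d$ variables, however nonlinear, reproduces the open probability of a finite Markov channel to within $\epsilon$ under all voltage clamp protocols. Then a cascade of at most $d$ linear rate equations, with polynomial source terms and conductance, reproduces it to within $C\epsilon^\theta$. The constants depend only on $d$ and on a bound for the stiffness (the fastest rate times the mixing time), and not on the number of states. They are not computed, and already for $d=1$ the exponent must tend to zero as the stiffness grows. If a channel with one open state and a Boltzmann equilibrium is described exactly by one variable, its open probability is proportional to $m^j(1-m)^k$ with integer exponents. A Na⁺ channel scheme with $n$ sensors that deactivates before recovering from inactivation needs all $2n+1$ variables for an exact description, provided that inactivation alters the sensor rates and its four rate functions are linearly independent.

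## INTRODUCTION

Hodgkin and Huxley (HH) represented the K⁺ and Na⁺ conductances by $n^4$ and $m^3h$, where each variable satisfies a linear rate equation with voltage-dependent coefficients [1]. These expressions solve a master equation exactly when the gates are independent, and related schemes also have exact low-dimensional invariant manifolds [2,3]. However, Na⁺ channel inactivation is coupled to activation [4], and recovery from inactivation follows deactivation [5].

Vaccaro showed that a coupled scheme can nevertheless give a clamp current close to $m(t)h(t)$ [6], and extended the calculation to several sensors and to the action potential [7,8]. These derivations treat particular schemes and neglect selected terms. Some pass through nonlinear rate equations before arriving at the HH form. This raises the question of whether linear kinetics and polynomial conductances come from the chosen approximations, or whether they must appear whenever a master equation has a good description with few variables. The question also bears on learned latent-variable models [9], and on attempts to obtain the HH form from symmetry postulates [10].

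The closest mathematical results concern exact descriptions. The least dimension of a local analytic realization of a control system is its Lie rank [11], and finite Volterra series have realizations as polynomial cascades [12]. There are also conditions for embedding a nonlinear system exactly in a finite linear or bilinear one [13–15]. We know of no earlier result that derives the cascade form from an arbitrary approximate model, or that does so independently of the number of states.

In this paper, we prove that for channels of bounded stiffness, every reduced model may be replaced by a cascade of rate equations with no more variables, at the cost of a power in the error (Theorem 1). We then describe the exact reductions (Theorems 2 and 3) and show that the loss of a power is unavoidable (Theorem 4). Finally, we derive the power law for a one-variable channel with a single open state and a Boltzmann equilibrium (Theorem 5), and count the variables required by the coupled scheme of [6] (Theorem 6).

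## MASTER EQUATION AND REDUCED MODELS OF AN ION CHANNEL

The occupation probabilities of a channel with $N$ states satisfy

$$\frac{dp}{dt}=Q(V)p,\qquad O=cp. \tag{1}$$

Here $V$ ranges over any set of voltages, and $Q(V)$ has nonnegative off-diagonal entries and zero column sums. The row vector $c\in[0,1]^N$ lists the relative conductances of the states. We write $\mathbf 1$ for the row vector of ones and $\|\cdot\|$ for the $\ell^1$ norm, and call $z$ *zero-sum* if $\mathbf 1z=0$.

A *protocol* $w$ is a finite sequence of steps to voltages $V_i$ with durations $t_i>0$. Its propagator is $\Phi_w=e^{t_nQ(V_n)}\cdots e^{t_1Q(V_1)}$.

The channel has *stiffness at most* $\kappa\ge1$ if there is a time $\tau$ such that $\tau\|Q(V)\|\le\kappa$ for all $V$, and every protocol of duration $\tau$ contracts zero-sum vectors by at least the factor $e^{-1}$. Taking $\tau$ as the unit of time,

$$\|Q(V)\|\le\kappa,\qquad \|\Phi_wz\|\le e^{1-t}\|z\| \tag{2}$$

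for zero-sum $z$ and protocols of duration $t$. All channels below have finite stiffness. This is automatic for a strongly connected scheme whose rates are positive and continuous on a compact voltage range, since the entries of $\Phi_w$ at a fixed duration are then bounded below.

The channel starts in its stationary distribution $\pi$ at a holding potential $V_0$. We put $Q_0=Q(V_0)$ and $O(w)=c\Phi_w\pi$.

A *$d$-variable model* assigns to each protocol a state $\xi(w)\in\mathbb R^d$ and a prediction $\hat O(w)$, subject to two conditions:

1. The state is continuous in the step durations.
2. If $\xi(w)=\xi(w')$, then $\hat O(wu)=\hat O(w'u)$ for every nonempty continuation $u$.

Its *error* is $\sup_w|O(w)-\hat O(w)|$. The definition includes every well-posed system of $d$ differential equations, with an arbitrary readout that may also depend on $V$.

A *cascade* is a model whose variables are divided into blocks satisfying

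$$\frac{dx^{(k)}}{dt}=A_k(V)x^{(k)}+b_k\big(V;x^{(1)},\dots,x^{(k-1)}\big),\qquad \hat O=P(x). \tag{3}$$

Here $b_k$ and $P$ are polynomials in $x$, and $P$ does not depend on $V$. We require that the coefficients are bounded in $V$, and that solutions of $\dot y=A_k(V)y$ decay exponentially, uniformly over protocols. The cascade starts from its steady state at $V_0$. Its *degree* is the largest degree of the polynomials.

**Theorem 1.** *For each $d$ and $\kappa$ there are constants $C,\theta>0$ and $D$ with the following property. If a channel of stiffness at most $\kappa$, with any finite number of states, has a $d$-variable model with error at most $\epsilon\geq0$, then it has a cascade with at most $d$ variables, degree at most $D$, and error at most $C\epsilon^\theta$. The coefficients of $A_k$ and $b_k$ are fixed linear combinations of the transition rates.*

If the first block is a single variable, it relaxes at a positive rate to a bounded function of $V$. An affine change of variable places that function in $[0,1]$ and gives

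$$\frac{dm}{dt}=\alpha_m(V)(1-m)-\beta_m(V)m,\qquad \alpha_m,\beta_m\ge0. \tag{4}$$

Thus a one-variable cascade is the HH rate equation with conductance $P(m)$. A two-variable cascade is either a pair of coupled linear equations, or Eq. (4) together with

$$\frac{dh}{dt}=\frac{h_\infty(V,m)-h}{\tau_h(V)}, \tag{5}$$

where $h_\infty$ is polynomial in $m$. When the rates are continuous in $V$, the bound in Theorem 1 extends by approximation to every prescribed continuous waveform, including a recorded action potential.

To measure how far a difference in occupation probabilities can affect the future current, define

$$|z|_o=\max\Big\{|\mathbf 1z|,\ \sup_u|c\Phi_uz|\Big\}.$$

This seminorm satisfies $|\Phi_wz|_o\le|z|_o\le\|z\|$. We shall use Landau's inequality for a function on a half-line,

$$\sup|g'|\le2\big(\sup|g|\,\sup|g''|\big)^{1/2}. \tag{6}$$

The first lemma is an approximate form of the Lie rank condition [11]. Its use of the Borsuk–Ulam theorem follows the theory of nonlinear widths [16].

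**Lemma 1.** *Suppose that the channel has a $d$-variable model with error at most $\epsilon\le1$. Let $X_0,\dots,X_d$ be nested commutators, each of at most $l$ matrices $Q(V)$, and let $u_0,\dots,u_d$ be protocols. Then*

$$\big|\det\big(c\Phi_{u_i}X_k\pi\big)_{i,k}\big|\le C_1\epsilon^a, \tag{7}$$

*where $C_1,a>0$ depend only on $d$, $l$ and $\kappa$.*

*Proof.* Fix voltages $V_1,\dots,V_n$ and distinct indices $j_0,\dots,j_d$. For $t\in\mathbb R^n$ put

$$p(t)=e^{t_nQ(V_n)}\cdots e^{t_1Q(V_1)}\pi,\qquad J(t)=\big(c\Phi_{u_i}\partial_{j_k}p(t)\big)_{i,k},\qquad \Delta=\det J.$$

On the nonnegative orthant, a derivative of $p$ of order $q$ has norm at most $\kappa^q$. Hence the derivatives of $\Delta$ are bounded there in terms of their order, $d$ and $\kappa$.

Let $t$ have positive entries and let $\delta>0$. For $y$ on the unit sphere of $\mathbb R^{d+1}$, increase each $t_{j_k}$ by $\delta(2+y_k)$. By the Borsuk–Ulam theorem, some pair $\pm y$ gives the same model state. The corresponding values of $c\Phi_{u_i}p$ differ by at most $2\epsilon$, which holds also for empty $u_i$ by continuity. Taylor expansion about $t$ gives $|J(t)y|=O(\epsilon/\delta+\delta)$. The entries of $J$ are bounded, so optimizing in $\delta$ gives $\Delta=O(\epsilon^{1/2})$ on the orthant. By repeated use of Eq. (6), each derivative of $\Delta$ of order $q$ is $O(\epsilon^{2^{-q-1}})$ there, and in particular at $t=0$.

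Write $X_k=[Y_{k1},[Y_{k2},\dots,[Y_{kl_k},Y_{k0}]\cdots]]$, where each $Y$ is one of the $Q(V)$, and put $g_k=e^{s_{k1}Y_{k1}}\cdots e^{s_{kl_k}Y_{kl_k}}$. The vector

$$\Big(\prod_{k=0}^d g_ke^{\sigma_kY_{k0}}g_k^{-1}\Big)\pi$$

has the form $p(t)$, with each $t_j$ equal to some $\sigma_k$ or $\pm s_{ki}$. Let $j_k$ be the position of $\sigma_k$. At $\sigma=0$,

$$\Delta=\det\big(c\Phi_{u_i}g_kY_{k0}g_k^{-1}\pi\big)_{i,k}.$$

Each column depends only on its own variables $s_{k1},s_{k2},\dots$. Differentiating once in every one of these variables at zero therefore gives the determinant in Eq. (7). By the chain rule, it is a signed sum of boundedly many derivatives of $\Delta$ at $t=0$, of bounded order. ∎

The second lemma shows that the bounds on the relaxation rates persist for approximate eigenvectors, when errors are measured only through the current.

**Lemma 2.** *For every real vector $z$,*

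$$|Q(V)z|_o\le2\kappa\,|z|_o^{1/2}\|z\|^{1/2}. \tag{8}$$

*If $v\in\mathbb C^N$ is zero-sum, $z=(\lambda-Q_0)v$, and either $\operatorname{Re}\lambda\ge-1/2$ or $|\lambda|\ge8\kappa$, then*

$$|v|_o\le12\,|z|_o^{1/3}\|z\|^{2/3}. \tag{9}$$

*Proof.* Eq. (8) is Eq. (6) applied to $c\Phi_ue^{tQ(V)}z$.

If $\operatorname{Re}\lambda\ge-1/2$, then $v=\int_0^\infty e^{-\lambda t}e^{tQ_0}z\,dt$. By Eq. (2),

$$|e^{tQ_0}z|_o\le|z|_o^{1/3}\big(e^{1-t}\|z\|\big)^{2/3}.$$

Integration gives Eq. (9), since $6e^{2/3}<12$.

For the other case, put $G(\zeta)=\zeta\,c\Phi_u(2\kappa-\zeta Q_0)^{-1}z$. This function is holomorphic and bounded by $\|z\|$ on $|\zeta|\le1$. On $|\zeta-\frac14|<\frac14$ we have $\operatorname{Re}(2\kappa/\zeta)>4\kappa$, and the Laplace integral for the resolvent gives $|G|\le|z|_o$.

Apply the three circles theorem with centre $\frac14$ and radii $\frac14,\frac12,\frac34$. Since $\log(3/2)/\log3>1/3$, it gives $|G|\le|z|_o^{1/3}\|z\|^{2/3}$ on $|\zeta|\le\frac14$. Finally, $G(2\kappa/\lambda)=c\Phi_uv$. ∎

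## EXACT REDUCTION OF THE MASTER EQUATION

The next two lemmas are stated over any field $\mathbb F$ of characteristic zero, because the proof of Theorem 1 uses a field larger than $\mathbb R$. Let $\mathfrak g$ be a Lie algebra of operators on an $\mathbb F$-vector space. Suppose that a linear form $\mathbf 1$, a vector $\pi$ and an element $Q_0\in\mathfrak g$ satisfy

$$\mathbf 1\mathfrak g=0,\qquad \mathbf 1\pi=1,\qquad Q_0\pi=0,\qquad r=\dim\mathfrak g\pi<\infty.$$

Let $W_k$ be the span of the vectors $X_1\cdots X_i\pi$, with $0\le i\le k$ and all factors in $\mathfrak g$.

**Lemma 3.** *The spaces $\mathfrak g\pi$ and $W_k$ are invariant under $Q_0$, and $\dim W_k\le\binom{r+k}{k}$. Each eigenvalue of $Q_0$ on $W_k/W_{k-1}$ is a sum of $k$ eigenvalues of $Q_0$ on $\mathfrak g\pi$.*

*Proof.* We have $Q_0X\pi=[Q_0,X]\pi$, and more generally

$$Q_0X_1\cdots X_k\pi=\sum_iX_1\cdots[Q_0,X_i]\cdots X_k\pi.$$

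This proves the invariance. Interchanging adjacent factors changes $X_1\cdots X_k\pi$ by an element of $W_{k-1}$. Modulo $W_{k-1}$, the product is therefore symmetric, and it vanishes if any $X_i\pi=0$. It defines a surjection $\operatorname{Sym}^k(\mathfrak g\pi)\to W_k/W_{k-1}$. This map commutes with $Q_0$, acting as a derivation on the symmetric power, and the remaining assertions follow. ∎

**Lemma 4.** *Suppose also that $\mathfrak g$ acts on a space $W\ni\pi$ of finite dimension $n$, and that $Q_0$ is invertible on $\ker\mathbf 1\subset W$. There are a linear map $L:W\to\mathbb F^r$ and a polynomial map $\Psi:\mathbb F^r\to W$, of degree at most $n^{2n}$, such that*

$$\Psi(0)=\pi,\qquad \mathbf 1\Psi=1,\qquad L\Psi(x)=x,\qquad X\Psi(x)=\Psi'(x)f_X(x) \tag{10}$$

*for all $X\in\mathfrak g$, where $f_X=LX\Psi$. Each $f_X$ has the block form of Eq. (3), for a division into blocks that is independent of $X$. Its matrices $A_k$ represent $X$ on subquotients of $\ker\mathbf 1$.*

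*Proof.* Let $\mathfrak a$ be the smallest Lie algebra of operators on $W$ that contains $\mathfrak g$ and is closed under taking semisimple and nilpotent parts. We use two classical facts [17]:

- $[\mathfrak a,\mathfrak a]=[\mathfrak g,\mathfrak g]$.
- $\mathfrak a=\mathfrak l\oplus\mathfrak u$, where $\mathfrak u$ is an ideal of nilpotent operators and the subalgebra $\mathfrak l$ acts completely reducibly on $W$.

The condition $\mathbf 1X=0$ passes to both parts of $X$, so $\mathbf 1\mathfrak a=0$. An $\mathfrak l$-invariant complement to $\ker\mathbf 1$ is therefore spanned by a vector $p_*$ with $\mathbf 1p_*=1$ and $\mathfrak lp_*=0$. The space $T=\mathfrak ap_*=\mathfrak up_*$ is invariant under $\mathfrak l$.

Choose a composition series $\ker\mathbf 1=F_1\supset F_2\supset\cdots\supset0$ for $\mathfrak a$. On each $F_k/F_{k+1}$, the common kernel of $\mathfrak u$ is a submodule, and it is nonzero by Engel's theorem. Hence $\mathfrak uF_k\subset F_{k+1}$. The image of $T\cap F_k$ in $F_k/F_{k+1}$ is thus a submodule, so it is either zero or the whole quotient. In the second case call the level $k$ *free*.

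Choose a basis of $F_1$ adapted to the series, whose vectors at the free levels are $X_1p_*,\dots,X_sp_*$. Here $X_i\in\mathfrak u$, $s=\dim T$, and the vectors are listed by increasing level. Adjoin $p_*$ to obtain a basis of $W$. Let $z^{(k)}$ be the coordinates at level $k$, and let $L$ list those at the free levels. Define

$$\psi(t)=e^{t_1X_1}\cdots e^{t_sX_s}p_*,$$

which is a polynomial of degree at most $n^2$.

Consider this product modulo $F_{k+1}$. Factors of level greater than $k$ fix $p_*$. A factor of level $k$ translates $p_*+F_k$ by $t_iX_ip_*$. All factors act as the identity on $F_k/F_{k+1}$. Consequently

$$z^{(k)}(\psi(t))=t^{(k)}+\text{a polynomial in the parameters of levels less than }k,$$

where $t^{(k)}$ is absent if $k$ is not free. Thus $L\psi$ has a polynomial inverse, found level by level. The map $\Psi=\psi\circ(L\psi)^{-1}$ has degree at most $n^{2n}$ and satisfies $L\Psi(x)=x$ and $\mathbf 1\Psi=1$. Its coordinates at a level that is not free are polynomials in the earlier free coordinates.

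Write $\psi(t)=gp_*$, where $g$ is the product of exponentials. Conjugation by each exponential preserves $\mathfrak a$. Hence $\mathfrak a\psi(t)=gT$ has dimension $s$, and it contains the $s$ independent vectors $\partial\psi/\partial t_i$. Therefore $\mathfrak a\Psi(x)$ is the range of $\Psi'(x)$. Since $L\Psi'=I$, this proves the last identity in Eq. (10). Every $X\in\mathfrak a$ is block triangular in the chosen basis, so $LX\Psi$ has the asserted form.

It remains to locate $\pi$. The matrices $A_k$ of $Q_0$ are invertible, so $f_{Q_0}(x_0)=0$ may be solved block by block. Then $Q_0\Psi(x_0)=0$, which forces $\Psi(x_0)=\pi$. In particular $\dim\mathfrak a\pi=s$. Moreover,

$$Q_0\mathfrak a\pi=[Q_0,\mathfrak a]\pi\subset\mathfrak g\pi\subset\mathfrak a\pi,$$

and $Q_0$ is injective on $\mathfrak a\pi$, so $s=r$. Replacing $\Psi(x)$ by $\Psi(x+x_0)$ and $L$ by $L-x_0\mathbf 1$ completes the proof. ∎

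For a channel, the subspace $\mathcal N=\{z:|z|_o=0\}$ is invariant under every $Q(V)$, by Eq. (8). Let $\mathfrak g$ be the Lie algebra generated by the $Q(V)$. Define the *gating dimension* $d_*$ to be the dimension of $\mathfrak g\pi$ in $\mathbb R^N/\mathcal N$. This is the Lie rank of [11].

**Theorem 2.** *Every channel is described exactly by a cascade with $d_*$ variables, each of which is a fixed linear combination of the occupation probabilities. The errors of all models with fewer variables have a common positive lower bound.*

*Proof.* Work in $\mathbb R^N/\mathcal N$, where the forms $c\Phi_u$ separate zero-sum vectors. If $d<d_*$, the commutators and protocols in Lemma 1 can be chosen to make the determinant nonzero. This gives the lower bound.

By Eq. (2), the eigenvalues of $Q_0$ on zero-sum vectors satisfy $\operatorname{Re}\lambda\le-1$ and $|\lambda|\le\kappa$. Lemma 3 shows that $W_k=W_{k-1}$ for $k>\kappa$. Thus $W=W_{\lfloor\kappa\rfloor}$ is invariant under $\mathfrak g$, and Lemma 4 applies to it.

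If $\dot x=f_{Q(V)}(x)$ and $x(0)=0$, then $\Psi(x(t))$ solves Eq. (1) modulo $\mathcal N$. Therefore $x=Lp$ and $O=c\Psi(x)$. The diagonal blocks decay as required, because they describe subquotients of the zero-sum space. ∎

This proves Theorem 1 when $\epsilon=0$, since then $d_*\le d$. The degree may be taken to be

$$D=n_0^{2n_0},\qquad n_0=\binom{d+K}{K},\qquad K=\lfloor16\kappa\rfloor. \tag{11}$$

## APPROXIMATE REDUCTION OF THE MASTER EQUATION

We now prove Theorem 1 for $\epsilon>0$, with the same $D$. The idea is to turn a sequence of counterexamples into an exactly reducible system over Robinson's asymptotic field [18], and then to transfer its cascade back to the real channels.

Suppose that the theorem fails for some $d$ and $\kappa$. For each integer $j\ge1$ there is then a channel that has a $d$-variable model with error at most $\epsilon_j>0$, but no cascade of the required kind with error at most $j\eta_j$, where $\eta_j=\epsilon_j^{1/j}$. The constant prediction $1/2$ has error at most $1/2$, so $\eta_j<1/(2j)$. The states and voltages may vary with $j$.

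*The limiting system.* Fix a nonprincipal ultrafilter on the positive integers, and let "almost all $j$" refer to it. Call a sequence $a_j$ *moderate* if, for some $k$, $|a_j|\le\eta_j^{-k}$ for almost all $j$. Call it *negligible* if, for each $k$, $|a_j|\le\eta_j^k$ for almost all $j$. Every fixed positive power of $\epsilon_j$ is negligible.

Moderate real sequences modulo negligible ones form a field $\mathbb F\supset\mathbb R$, since a sequence that is not negligible has a moderate reciprocal. Complex sequences give $\mathbb F[i]$. This field is algebraically closed, because the roots of monic polynomials of fixed degree with moderate coefficients are moderate.

Let $E$ consist of the sequences of state vectors $z_j$ with $\|z_j\|$ moderate, modulo those with $|z_j|_o$ negligible. It is a vector space over $\mathbb F$. By Eq. (8), each sequence of voltages $V_j$ defines an operator $(Q_j(V_j))$ on $E$. Let $\mathfrak g$ be the Lie algebra over $\mathbb F$ that these operators generate. The stationary distributions and holding potentials define $\pi\in E$ and $Q_0\in\mathfrak g$.

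Each sequence of protocols defines a linear form $(c_j\Phi_{u_j})$ on $E$. Together with $\mathbf 1$, these forms separate the points of $E$, as is seen by choosing $u_j$ to attain half the supremum in $|z_j|_o$. If $\dim\mathfrak g\pi>d$, some determinant of the form in Eq. (7) would therefore be nonzero in $\mathbb F$. Lemma 1 shows that it is negligible. Hence

$$r=\dim\mathfrak g\pi\le d.$$

*The limiting system has finite dimension.* Suppose that $\lambda\in\mathbb F[i]$ is an eigenvalue of $Q_0$ with a zero-sum eigenvector $v$. Take any representatives $\lambda_j$ and $v_j$, and subtract $(\mathbf 1v_j)\pi_j$ to make $v_j$ exactly zero-sum. The vectors $(\lambda_j-Q_{0,j})v_j$ are moderate in $\|\cdot\|$ and negligible in $|\cdot|_o$, whereas $|v_j|_o$ is not negligible. By Eq. (9),

$$\operatorname{Re}\lambda_j<-\tfrac12,\qquad|\lambda_j|<8\kappa \tag{12}$$

for almost all $j$.

Suppose that $W_k\ne W_{k-1}$ for some $k\ge1$. An eigenvalue on the quotient is also an eigenvalue on the finite-dimensional space $W_k\cap\ker\mathbf 1$. By Lemma 3 it is a sum of $k$ eigenvalues on $\mathfrak g\pi$. Applying Eq. (12) to the sum and to its terms gives $k/2<8\kappa$.

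Thus $W=W_K$ is invariant under $\mathfrak g$ and has dimension at most $n_0$. Eq. (12) also shows that $Q_0$ is invertible on $W\cap\ker\mathbf 1$. Lemma 4 now supplies $L$ and $\Psi$ over $\mathbb F$.

*Return to the real channels.* Represent the coefficients of $\Psi$ by sequences, with constant term exactly $\pi_j$ and all other coefficients exactly zero-sum. This gives real polynomial maps $\Psi_j$.

The separating forms span the dual of $W$, so each component of $L$ is a finite $\mathbb F$-linear combination of them. Hence $L$ is represented by real linear maps $L_j$ with

$$|L_jz|\le M_j|z|_o, \tag{13}$$

where $M_j\ge1$ is moderate and $|\cdot|$ is the maximum norm on $\mathbb R^r$.

Define $f_j(V,x)$ by deleting from $L_jQ_j(V)\Psi_j(x)$ all monomials that Eq. (3) does not allow for the blocks of Lemma 4. Its coefficients are fixed linear combinations of the rates, and $f_j(V_0,0)=0$. The residual

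$$R_j(V,x)=Q_j(V)\Psi_j(x)-\Psi_j'(x)f_j(V,x)$$

is a polynomial in $x$ of bounded degree. Its coefficients are zero-sum, and they are moderate in $\|\cdot\|$ uniformly in $V$.

By Lemma 4, along every sequence $V_j$ the deleted coefficients are negligible, and the coefficients of $R_j$ are negligible in $|\cdot|_o$. Choosing $V_j$ to attain half the relevant supremum shows that this holds uniformly in $V$.

We now omit the index $j$, and all inequalities hold for almost all $j$. There are a moderate $H$ and a negligible $\nu$ such that, for all $V$, $|x|\le4M$ and $|y|\le1$,

$$\|\Psi'(0)y\|\le H,\qquad|L\Psi(x)-x|\le\nu,\qquad|L\Psi'(x)y-y|\le\nu,$$

and both $z=R(V,x)$ and $z=\partial_xR(V,x)y$ satisfy $\|z\|\le H$ and $|z|_o\le\nu$. For such $z$ and a protocol of duration $s$,

$$|\Phi_wz|_o\le\min\{\nu,He^{1-s}\}\le(\nu H)^{1/2}e^{(1-s)/2}. \tag{14}$$

The integral of this bound over $s\ge0$ is at most $\mu=4(\nu H)^{1/2}$, which is negligible.

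*The error for all times.* Under any protocol, let $\dot x=f(V,x)$ and $x(0)=0$. Then

$$\frac{d}{dt}\big(p-\Psi(x)\big)=Q(V)\big(p-\Psi(x)\big)+R(V,x).$$

While $|x|\le4M$, variation of constants and Eq. (14) give $|p-\Psi(x)|_o\le\mu$. By Eq. (13), this implies

$$|x|\le\nu+M(1+\mu)<4M.$$

The solution therefore never reaches the boundary of this ball. Hence $|O-c\Psi(x)|\le\mu$ at all times and for every protocol.

*Decay of the blocks.* Let $\dot y=\partial_xf(V,x)y$ along this solution. The zero-sum vector $v=\Psi'(x)y$ satisfies $\dot v=Qv-(\partial_xR)y$ and $|y|\le2M|v|_o$. Therefore

$$|y(t)|\le2MHe^{1-t}|y(0)|+2M\mu\max_{s\le t}|y(s)|.$$

Since $M\mu$ is negligible, the maximum is at most $4eMH|y(0)|$. Substitution gives

$$|y(t)|\le\big(2MHe^{1-t}+8eM^2H\mu\big)|y(0)|.$$

This is at most $|y(0)|/2$ at a time that does not depend on the protocol. The propagator for $y$ is block triangular. Its diagonal blocks are the propagators of $\dot y=A_k(V)y$, which do not depend on $x$. They therefore decay exponentially, uniformly over protocols.

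For almost all $j$ we have constructed a cascade of the required kind with error at most $\mu_j\le\eta_j$. This contradiction proves Theorem 1. ∎

## MASTER EQUATION FOR A GIVEN CASCADE

The converse of Theorem 2 uses invariant polytopes, as in the theories of positive realization and set invariance [19,20].

**Theorem 3.** *If the output of a cascade remains in a closed subinterval of $(0,1)$ under all protocols, then it is exactly the open probability of a finite Markov channel of finite stiffness.*

*Proof.* Let $D\geq1$ bound the degree, and give the variables of block $k$ the weight $(D+1)^{k-1}$. Each $b_k$ then has smaller weight than $x^{(k)}$. The vector $z$ of nonconstant monomials with weight at most that of $P$ satisfies an affine equation

$$\dot z=F_V(z)=B(V)z+b(V),$$

and $P$ is an affine function of $z$.

Ordered by weight, $B(V)$ is bounded and block triangular. Its diagonal blocks describe the monomials under $\dot x^{(k)}=A_kx^{(k)}$, so they decay uniformly. By variation of constants, the propagators $U_w$ of $B$ are $O(e^{-\gamma t})$ for some $\gamma>0$, where $t$ is the duration of $w$. In the norm $\sup_we^{\gamma t}|U_wz|$, every flow contracts distances at rate $\gamma$.

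Let $\Omega$ be the closed convex hull of the attainable values of $z$. It is compact and invariant. Choose a closed neighbourhood $\Omega_a$ of radius $a>0$ on which $0<P<1$. The flow for time $\omega$ maps $\Omega_a$ into $\Omega_{ae^{-\gamma\omega}}$, and it differs from $z+\omega F_V(z)$ by $O(\omega^2)$. For a small fixed $\omega$, the latter maps therefore send $\Omega_a$ into some $\Omega_{a'}$ with $a'<a$.

Choose finitely many points $z_s\in\Omega_a$ whose convex hull contains $\Omega_{a'}$ in its interior. Then

$$z_s+\omega F_V(z_s)=\sum_{s'}\Gamma_{s's}(V)z_{s'}, \tag{15}$$

where $\Gamma(V)$ is stochastic. The left side stays in a compact subset of the interior of the hull, so the entries of $\Gamma$ can be given a common positive lower bound. Thus $Q=(\Gamma-I)/\omega$ has finite stiffness. The mean $\sum_sp_sz_s$ satisfies $\dot z=F_V(z)$ and starts at the unique zero of $F_{V_0}$. Hence $P=\sum_sc_sp_s$, with $c_s=P(z_s)$.

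To remove the intermediate conductances, split each state into an open and a closed copy. At rate $1/\omega$, draw a new state $s'$ from $\Gamma$ and open it with probability $c_{s'}$. The occupation $o_s$ of the open copy satisfies

$$\frac{d}{dt}(o_s-c_sp_s)=-\frac{o_s-c_sp_s}{\omega}.$$

Starting from equilibrium, $o_s=c_sp_s$ at all times. ∎

**Theorem 4.** *For each integer $n\ge3$ there is a $\kappa_n$ such that, when $d=1$ and $\kappa\ge\kappa_n$, any exponent in Theorem 1 satisfies $\theta\le2/n$. This holds even if cascades of arbitrary degree are allowed.*

*Proof.* Take three voltages $0,1,2$, with $V_0=0$, and let $\chi_i$ be the indicator of voltage $i$. For $0<\delta<1/8$, consider the one-variable model

$$\dot x=-x+\chi_1-\delta\chi_2x^2,\qquad x(0)=0,\qquad\hat O=(1+x)/3, \tag{16}$$

in which $0\le x\le1$. Its Carleman truncation is

$$\dot z_k=k(-z_k+\chi_1z_{k-1}-\delta\chi_2z_{k+1}),\qquad z_k(0)=0,\qquad1\le k\le n,$$

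with $z_0=1$ and $z_{n+1}=0$. We have $|z_k-x^k|<(4\delta)^{n+1-k}$ for all $k$ and all times. Indeed, at a first time of equality, the derivative of the left side would be at most $k(4\delta)^{n+1-k}(-1+4\delta+\frac14)<0$.

Apply the construction of Eq. (15) to this affine system at $\delta=0$. The same points and the same $\omega$ work for all small $\delta$, with a common lower bound on the entries of $\Gamma$. We obtain channels with $O=(1+z_1)/3$ and stiffness at most some $\kappa_n$. Eq. (16) describes them with error at most $(4\delta)^n$.

Suppose that a one-variable cascade reproduces Eq. (16) to within $\epsilon'\in(0,1]$. A three-step protocol at voltages $0,1,2$ acts on its variable by an affine map, which has only two parameters. By the Borsuk–Ulam theorem, each sphere of positive durations $(t_0,t_1,t_2)$ contains an antipodal pair that gives the same map.

Precede the three steps by protocols that bring the variable in Eq. (16) to $0$, $\frac13$ and $\frac23$. The Jacobian of the three final values at $t=0$ has rows $(-x,\,1-x,\,-x-\delta x^2)$, and its determinant has modulus $2\delta/27$. The Taylor estimate of Lemma 1, on a sphere of radius $\sqrt{\epsilon'}$, gives $\delta=O(\sqrt{\epsilon'})$, uniformly in $\delta$.

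Theorem 1 would give $\epsilon'=O(\delta^{n\theta}+\delta^n)$. Letting $\delta\to0$ shows that $n\theta\le2$. ∎

## ACTIVATION OF A CHANNEL WITH A SINGLE OPEN STATE

Theorem 3 allows general polynomial conductances. For one variable, two standard physical assumptions select the HH power law. Suppose that there is exactly one open state, and that on an interval of voltages the stationary probabilities have the Boltzmann form

$$\pi_s(V)=\frac{a_se^{q_sV}}{Z(V)},\qquad Z(V)=\sum_sa_se^{q_sV}, \tag{17}$$

where $a_s>0$ and $q_s$ is the gating charge of state $s$ divided by the thermal energy. No subunit structure is assumed.

**Theorem 5.** *If the open probability of such a channel is not constant and is reproduced exactly by a one-variable model, then under all protocols*

$$O=g\,m^j(1-m)^k,$$

*where $m$ satisfies Eq. (4), $g>0$, and $j\ge1$ and $k\ge0$ are integers. If the open state has the largest or the smallest gating charge, then $k=0$.*

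*Proof.* By Theorem 2, $O=P(x)$, where $x=Lp$ relaxes linearly to $x_\infty(V)=L\pi(V)$. Neither $P$ nor $x_\infty$ is constant. By Eq. (17), $x_\infty$ extends to a meromorphic function on $\mathbb C$, and

$$P(x_\infty(V))=\frac{a_oe^{q_oV}}{Z(V)},$$

where $o$ is the open state. The right side has no zeros, so $x_\infty$ omits every root of $P$. By Picard's theorem, $P$ has at most two distinct roots.

If there is one root $x_1$, it is real, and $x_\infty-x_1$ is bounded and of constant sign on the real axis. A suitable multiple $m$ of $x-x_1$ has $0<m_\infty\le1$, and $O=gm^j$.

If there are two roots $x_1$ and $x_2$, then $F=(x_\infty-x_1)/(x_2-x_\infty)$ is entire and has no zeros. As a quotient of exponential sums, it has order at most one. Hadamard's factorization theorem gives $F=Ae^{zV}$ with $z\ne0$.

By Eq. (17), $x_\infty$ has finite real limits as $V\to\pm\infty$. This excludes $\operatorname{Re}z=0$, and it shows that these limits are $x_1$ and $x_2$. Hence the roots are real, and so are $A$ and $z$. Also $A>0$, since $F=-1$ would give a real pole of $x_\infty$.

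The variable $m=(x-x_1)/(x_2-x_1)$ therefore has $m_\infty=F/(1+F)\in(0,1)$, and $O=gm^j(1-m)^k$ with $j,k\ge1$. In this case $\pi_o(V)\to0$ at both ends of the real axis. That is impossible when $q_o$ is an extreme charge. ∎

## COUPLED ACTIVATION AND INACTIVATION OF A Na CHANNEL

Consider a channel with $n\ge1$ activation sensors. It has available states $C_0,\dots,C_n$, of which $C_n$ is open, and inactivated states $B_0,\dots,B_n$. The transitions are as follows, where $a,b>0$ are constants.

| Transition | Rate |
|---|---|
| $C_k\to C_{k+1}$ and $C_k\to C_{k-1}$ | $(n-k)\alpha(V)$ and $k\beta(V)$ |
| $B_k\to B_{k+1}$ and $B_k\to B_{k-1}$ | $a(n-k)\alpha(V)$ and $bk\beta(V)$ |
| $C_k\to B_k$ | $\rho(V)$ |
| $B_0\to C_0$ | $\sigma(V)$ |

Thus the channel deactivates before it recovers. For $n=1$ this is the four-state scheme of [6], with equal inactivation rates and no recovery into the open state.

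**Theorem 6.** *Suppose that $\alpha,\beta,\rho,\sigma$ are positive, continuous and linearly independent on a compact voltage range, and that $(a,b)\ne(1,1)$. Then $d_*=2n+1$. In particular, models with at most $2n$ variables cannot be made arbitrarily accurate over all protocols.*

*Proof.* Write $Q=\alpha Q_\alpha+\beta Q_\beta+\rho Q_\rho+\sigma Q_\sigma$. By linear independence, the four constant matrices belong to $\mathfrak g$, and so they preserve $\mathcal N$.

The coordinate $C_n$ vanishes on $\mathcal N$. Applying $Q_\alpha$ shows successively that the coordinates $C_{n-1},\dots,C_0$ vanish there. Applying $Q_\sigma$ gives the same for $B_0$, and then $Q_\beta$ gives it for $B_1,\dots,B_n$. Thus $\mathcal N=0$.

Take $W$, $L$ and $\Psi$ from the proof of Theorem 2. Let $\Lambda$ be the space of vectors tangent to the image of $\Psi$ at every point,

$$\Lambda=\{v\in W:\Psi'(x)Lv=v\text{ for all }x\}.$$

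Then $\dim\Lambda\le d_*$. For $v\in\Lambda$ we have $\Psi(x+Lv)=\Psi(x)+v$, so the tangent spaces at these two points agree. By Eq. (10), $Xv=X\Psi(x+Lv)-X\Psi(x)$ is also tangent everywhere. Hence $\Lambda$ is invariant under $\mathfrak g$.

Identify each state with its basis vector, and put $v_k=C_k-B_k$. The vector $Q_\sigma\Psi(x)$ is $v_0$ multiplied by the $B_0$ coordinate of $\Psi(x)$, which is positive near $x=0$. The polynomial identity defining $\Lambda$ therefore holds for $v_0$. Since

$$Q_\rho Q_\alpha v_k=(n-k)(v_k-v_{k+1}),$$

all the $v_k$ belong to $\Lambda$. Modulo their span,

$$Q_\alpha v_k\equiv(n-k)(1-a)(B_{k+1}-B_k),\qquad Q_\beta v_{k+1}\equiv(k+1)(1-b)(B_k-B_{k+1}).$$

Thus $\Lambda$ contains every $B_{k+1}-B_k$. It is therefore the whole zero-sum space, which has dimension $2n+1$ and contains $\mathfrak g\pi$. The last assertion follows from Theorem 2. ∎

The parameters of Figs. 9–11 of [6] satisfy these hypotheses on any voltage interval, with $a=3$ and $b=1/83$. The four functions are real analytic. Only $\alpha$ is unbounded as $V\to+\infty$, only $\beta$ is unbounded as $V\to-\infty$, and $\sigma/\rho$ is not constant. That scheme therefore has gating dimension three, and no nonlinear correction in two variables makes its $m(t)h(t)$ approximation exact. With three sensors the coupled scheme needs seven variables, whereas independent gates need two.

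## CONCLUSION

Earlier derivations obtained the HH equations from particular kinetic schemes [2,6–8]. We have shown that the cascade form of these equations follows from the existence of any low-dimensional description. An exact model can always be replaced by an exact cascade with no more variables. At bounded stiffness, an approximate model can be replaced by a cascade whose error is bounded by a constant times a fixed power of the original error, however many states the channel has. With one variable, a single open state and a Boltzmann equilibrium, exactness also forces the integer power law.

The results have several limits. The proof gives no numerical values for $C$ and $\theta$, and Theorem 4 shows that nonlinear models can gain a large power in accuracy for very stiff channels. For two variables we determine the possible rate equations, but we do not show that the conductance factors as $m^3h$. The channels constructed in Theorems 3 and 4 need not satisfy detailed balance. Finally, all the statements concern the mean current and not single-channel fluctuations.
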